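# Competing with the best trust region shape: a constant factor for linear models, a polynomial loss for quadratic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured trust region has one radius for each subspace in a list, and the best radii are unknown. We ask whether a method that sees only the total objective can match the worst-case evaluation bound of the best region. The problem is unconstrained and nonconvex, and criticality is measured in the norm dual to the region.

In the first part we show that this is possible for the $\epsilon^{-2}$ bound of linear models. Given any $N$ symmetric convex regions, and crude bounds on the conditioning and the optimal value, one randomized method matches all of them with high probability, up to an absolute constant. Its additive expected cost is $\log 2N$ times a polynomial in the dimension and in logarithms of the data. This extends to all structured regions, even with unknown subspaces. Only evaluations are counted, not arithmetic.

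In the second part we show that the corresponding statement is false for the $\epsilon^{-3/2}$ bound of quadratic models. For certain known subspaces, when only the radii are unknown, every randomized method loses a power of the dimension over an exponentially long range of accuracies.

**Key words.** trust region algorithm, partial separability, evaluation complexity, randomized algorithm, lower bound

**AMS subject classifications.** 90C30, 90C60, 65K05

## 1. Introduction

We consider the problem

$$(P)\qquad \min_{x\in\mathbb R^n} f(x),$$

where $f$ is smooth and $D=f(x_0)-\inf f$ is finite. When $f$ is a sum of element functions with range spaces $R_1,\dots,R_p$, Conn, Gould, Sartenaer and Toint [3] restrict the step to a *structured trust region*

$$K=\{s:\ \|P_{R_i}s\|\le\Delta_i,\ i=1,\dots,p\}.\tag{1.1}$$

Shahabuddin [14] compares several rules for updating these radii, one of which is used in recent software [9]. The doubly-constrained algorithm of [14] tries a structured region and a ball in each iteration and keeps the better step. The report closes by noting that the update rules need further study, and that the choice of elements is itself not unique.

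We study the question behind these comparisons: can one method do as well as the best of *all* such regions?

Let $\mathbb B$ be the Euclidean unit ball and let $\kappa\ge1$. A *shape* is a closed convex set $K=-K$ with $\kappa^{-1}\mathbb B\subseteq K\subseteq\kappa\mathbb B$. Its *criticality measure* is

$$\alpha_K(x)=\max_{s\in K}\nabla f(x)^Ts .$$

For $q=1,2$, the shape is *$q$-admissible* if

$$|\nabla^{q+1}f(y)[s,\dots,s]|\le1\qquad\text{for all }y\in\mathbb R^n,\ s\in K.$$

Thus $K$ is a region on which models of degree $q$ can be trusted, and its size absorbs the Lipschitz constant.

If a $q$-admissible $K$ is known, a point with $\alpha_K\le\epsilon$ is reached in

$$O\big(1+D\,\epsilon^{-(q+1)/q}\big)\tag{1.2}$$

evaluations. For $q=1$, minimizing the linear model over $\epsilon K$ gains $\epsilon^2/2$ whenever $\alpha_K>\epsilon$. For $q=2$, minimizing the quadratic model plus $\|s\|_K^3/3$ gains $\|s\|_K^3/6$ and leaves $\alpha_K\le4\|s\|_K^2$; see [5], [11].

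Now suppose there are $N$ candidate shapes. Trying all of them in each iteration multiplies (1.2) by $N$. Using each until it fails adds $O(N)$. Neither helps for (1.1), where even two choices per radius give $N=2^p$.

The closest earlier result is multidimensional backtracking, by Kunstner, Portella, Schmidt and Harvey [7]. It matches the best diagonal preconditioner within a factor $\sqrt{2n}$, using cutting planes whose validity rests on convexity. Online learning of preconditioners is studied in [4], and for nonconvex problems in [6]. Finite collections of norms are treated for convex problems in [16].

We obtain opposite answers for the two degrees.

- For $q=1$, the bound (1.2) is attained for all admissible shapes in an arbitrary finite family at once (Theorem 2.9). The leading constant is absolute. The additive cost is $\log 2N$ times a polynomial in $n$ and in logarithms of the data. The method is randomized, may fail with a prescribed small probability, and needs $\kappa$ and a lower bound on $f$. Corollary 2.10 covers all shapes of the form (1.1).
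- For $q=2$, every method that queries $f$ and its derivatives loses a factor $n^c$, for an absolute $c>0$ (Theorem 3.5). This holds for infinitely many $n$, on a family (1.1) with known subspaces, whenever $n\le D\epsilon^{-3/2}\le\exp(n^c)$.

Several ingredients are borrowed. Turning a failed step into a cut is the idea of [7]. Discarding a fixed fraction of the candidates is the halving principle [8]. Gaussian smoothing is used as in [12], and our reweighting is a form of the leverage score reduction in [2]. Following increasing slopes resembles the doubling argument of [13]. The lower bound hides a random subspace, as in [1], [10], and uses a theorem of Zhou, Liu and Suzuki [15] as a black box.

Section 2 gives the algorithm and its analysis, and Section 3 gives the lower bound. Unmarked norms are Euclidean or the induced operator norms. The letter $C$ denotes absolute constants that may change from line to line.

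## 2. The Shape-Elimination Algorithm

An evaluation returns $f$ and $\nabla f$ at one point. We are given a family $\mathcal K$ of $N$ shapes, an accuracy $\epsilon>0$ and a failure probability $\nu\in(0,1)$.

**Assumption 2.1.** *The function $f$ is twice continuously differentiable, $\|\nabla^2f\|\le\kappa^2$, and a number $f_{\rm low}\le\inf f$ is known.*

The Hessian bound is automatic if some shape is 1-admissible. We use the parameters

$$\delta=10^{-3},\qquad \theta=\tfrac1{10},\qquad \tau=\frac{\delta\epsilon^2}{16},\qquad \Lambda=2+\kappa^4+\frac{f(x_0)-f_{\rm low}}{\tau},$$

$$m=\big\lceil C_0\,n\log(\Lambda+\nu^{-1}+\log N)\big\rceil,\qquad S=m^{12},\qquad B=S^2,\qquad \eta_0=m^{-20}.$$

The absolute constant $C_0$ is chosen last. Thus $m$ exceeds any fixed multiple of $n\log\Lambda$ that the proofs require.

**Cuts.** The main subroutine, the *probe*, works on a rescaled objective $F$ satisfying

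$$F(0)=0,\qquad\|\nabla F(0)\|\ge1,\qquad\|\nabla^2F\|\le\Lambda,\qquad F\ge-\Lambda.\tag{2.1}$$

Write $L(v)=\sup_y|v^T\nabla^2F(y)v|$.

**Definition 2.2.** *A* cut *is a symmetric matrix $Q$ with $\operatorname{tr}Q\ge\delta$ and $\|Q\|\le m^{14}$. It is* sound *if $v^TQv\le L(v)$ for every $v$.*

The probe will either produce a cut or decrease $F$ in proportion to its expected cost.

**Pairs and their worth.** For distinct points $u,u'$, ordered so that $F(u)\le F(u')$, define the *slope* and the *worth*

$$\sigma=\frac{F(u')-F(u)}{\|u'-u\|},\qquad W=\max\{\delta\sigma^2-F(u'),\ -2F(u)\}.$$

The pair is *terminal* if $W=-2F(u)$.

The probe starts from the pair $0$ and $-\nabla F(0)/(\Lambda\|\nabla F(0)\|)$. Its slope is at least $1/2$, so its worth is at least $\delta/4$. The worth never decreases afterwards.

For a nonterminal pair, $F(u)>-W/2$ and $F(u')=\delta\sigma^2-W$. Hence

$$W<2\delta\sigma^2,\qquad\sigma^2>\tfrac18,\qquad F(u')<\delta\sigma^2,\qquad\|u'-u\|<\delta\sigma.\tag{2.2}$$

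**The anchor.** For such a pair let $e=(u'-u)/\|u'-u\|$. Bisect $[u,u']$ $m$ times, keeping $F$ on or below the original chord at the left endpoint, and on or above it at the right endpoint. The last left endpoint $z$ is the *anchor*.

The last interval has slope at least $\sigma$ and length at most $2^{-m}\delta\sigma$. Therefore

$$F(z)\le F(u'),\qquad e^T\nabla F(z)\ge0.99\,\sigma.\tag{2.3}$$

The anchor is determined by the pair, but it is computed only when needed.

**The statistics.** Let $\xi$ be a standard Gaussian vector, with density $\gamma$. Independently, let $\log t$ be uniform on $[-m,0]$. Set

$$G(y)=\frac{F(z+\sigma y)-F(z)}{\sigma^2},\qquad\phi_t(\xi)=\frac{G(\sqrt t\,\xi)}{\sqrt t}.$$

The function $G$ has the same set of Hessians as $F$. Let $\bar\phi_t$ be $\phi_t$ clipped to $[-S,S]$, and define

$$k_t(\xi)=(\sqrt t-\theta e^T\xi)\gamma(\xi),\qquad H_t=\int\bar\phi_t\,\nabla^2k_t\,d\xi,\qquad \eta(t)=\mathbb P_\xi(|\phi_t|>S),$$

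$$H=\frac m2\,\mathbb E_tH_t=\frac12\int_{e^{-m}}^1H_t\,\frac{dt}t,\qquad\bar\eta=\mathbb E_t\,\eta(t).$$

For a unit vector $v$, the ratio $\partial_v^2k_t/\gamma$ is a cubic polynomial in $v^T\xi$ and $e^T\xi$ with bounded coefficients. Each of its moments is therefore bounded independently of $n$.

It follows that $\|H\|\le CmS$. Also, one evaluation gives unbiased estimates of all entries of $H$, each with variance at most $Cm^2S^2$. By median-of-means estimation, $m^{42}$ samples give a symmetric $\hat H$ and a number $\hat\eta$ such that, with probability at least $1-e^{-m}$,

$$\|\hat H-H\|\le m^{-2},\qquad|\hat\eta-\bar\eta|\le\eta_0.\tag{2.4}$$

**2.3. The probe.** *Starting from the initial pair, repeat the following steps.*

1. *If the pair is terminal, return the point $u$. Otherwise, if $W>\Lambda$, return the cut $\nabla F(z)\nabla F(z)^T/\|\nabla F(z)\|^2$.*
2. *Draw a standard Gaussian $\xi^\perp$ in $e^\perp$ and independent $a,b\sim N(0,2)$. Evaluate the pair $u+\sigma(\xi^\perp+ae)$, $u+\sigma(\xi^\perp+be)$.*
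3. *With probability $1/m$, draw $(t,\xi)$ and evaluate the pair $z$, $z+\sigma\sqrt t\,\xi$.*
4. *With probability $m^{-42}$, compute $\hat H$ and $\hat\eta$. If $\hat\eta\le2\eta_0$ and $Q=\hat H-m^{-3/2}I$ is a cut, return it.*
5. *Of the current pair and the trial pairs, keep one of greatest worth.*

**2.4. The shape-elimination algorithm.** *Start with $x=x_0$ and $\mathcal A=\mathcal K$, and repeat the following steps.*

1. *Remove from $\mathcal A$ every $K$ with $\alpha_K(x)\le\epsilon$. Stop if $\mathcal A$ is empty.*
2. *For each $K\in\mathcal A$ choose $s_K\in K$ with $\nabla f(x)^Ts_K=\epsilon$. Choose weights $w_K\in(0,1]$ that minimize $\log\det Y-\frac{2n}{|\mathcal A|}\sum_K\log w_K$, where*
$$Y=\frac{I}{n\kappa^2}+\frac1{|\mathcal A|}\sum_{K\in\mathcal A}w_Ks_Ks_K^T .$$
3. *Run the probe on $F(y)=\big[f\big(x+\tfrac{\delta\epsilon}8Y^{1/2}y\big)-f(x)\big]/\tau$.*
4. *If it returns a point $u$, replace $x$ by $x+\frac{\delta\epsilon}8Y^{1/2}u$.*
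5. *If it returns a cut $Q$, put $v_K=Y^{-1/2}s_K$ and remove every $K$ with $v_K^TQv_K>\delta/4$. If less than a fraction $m^{-15}$ of $\mathcal A$ is removed, stop with failure.*

The steps are random for a reason. Without convexity, a failed step $s_K$ may discredit only the shape $K$. A Gaussian step instead tests the Laplacian of $F$, which averages the curvature along all the proposals. The worth gives credit for finding a steep slope as well as a low value, and this controls the rare large values that would spoil the test.

As in [14], step 4 may be followed by a trial step from any other method, accepted if it lowers $f$. The results below are unaffected.

### 2.1. Analysis of the probe

We first show that clipping does little harm.

**Lemma 2.5.** *If $\bar\eta\le3\eta_0$, then $|v^THv|\le L(v)+Cm^{-2}\|v\|^2$ for all $v$.*

*Proof.* Let $\|v\|=1$, and fix $t$. Put $\Pi=\partial_v^2k_t/\gamma$ and $l=\sqrt t\,L(v)$, so that $|\partial_v^2\phi_t|\le l$. We claim that

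$$|v^TH_tv|\le(\sqrt t+\theta)\,l+CS\,\eta(t)^{3/4}.\tag{2.5}$$

The left side is at most $S\,\mathbb E|\Pi|\le CS$, so we may assume $l\le CS$.

Call a line parallel to $v$ *good* if $\{|\phi_t|>S\}$ has conditional Gaussian measure at most $1/10$ on it. The other lines have probability at most $10\eta(t)$.

Parametrize a good line by $a=v^T\xi$. Each of $[-2,-1]$ and $[1,2]$ has Gaussian measure above $1/10$, so each contains a point where $|\phi_t|\le S$. Since $l\le CS$, we get $|\phi_t|\le CS(1+a^2)$ on the whole line.

In the integral $v^TH_tv$, replace $\bar\phi_t$ by $\phi_t$ on good lines and by zero on the others. By Hölder's inequality the change is at most

$$CS\,\mathbb E\big[(1+a^2)|\Pi|;\ |\phi_t|>S\big]+S\,\mathbb E\big[|\Pi|;\ \text{line not good}\big]\le CS\,\eta(t)^{3/4}.$$

Two integrations by parts on each good line bound the new integral by $l\int|k_t|\le(\sqrt t+\theta)l$. This proves (2.5).

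Now integrate against $dt/(2t)$. The first term gives at most $0.6\,L(v)$. By Jensen's inequality, the second gives at most $CSm\bar\eta^{3/4}\le Cm^{-2}$. ∎

**Lemma 2.6.** *If $\bar\eta\le\eta_0$ and $\operatorname{tr}H<0.03$, then $\mathbb E[\bar\phi_1(\xi)(1-\theta e^T\xi)]\le-0.05$.*

*Proof.* Let $A(t)=\int\bar\phi_tk_t\,d\xi$. We must bound $A(1)$.

Let $\gamma_t$ be the $N(0,tI)$ density, and let $G_t$ be $G$ clipped to $[-S\sqrt t,S\sqrt t]$. A change of variables gives

$$A(t)=\int G_t\,(\gamma_t+\theta\,\partial_e\gamma_t)\,dy .$$

The kernel solves the heat equation: its $t$-derivative is half its Laplacian. Almost everywhere, $|\partial_tG_t|$ equals $S/(2\sqrt t)$ on $\{|G|>S\sqrt t\}$ and zero elsewhere. Hölder's inequality gives, for almost every $t$,

$$\big|tA'(t)-\tfrac12\operatorname{tr}H_t\big|\le CS\,\eta(t)^{3/4}.$$

Integrating, we obtain

$$A(1)\le A(e^{-m})+\operatorname{tr}H+Cm^{-2}.\tag{2.6}$$

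Put $g=\nabla G(0)$. We have

$$|\phi_t(\xi)-g^T\xi|\le\tfrac12\Lambda\sqrt t\,\|\xi\|^2,\qquad\mathbb P(\|\xi\|^2>m)\le e^{-m/5}.$$

Suppose $\|g\|>S/2$. Then $|g^T\xi|>3S/2$ with probability above $0.002$. So $\eta(t)\ge0.001$ for $t\le e^{1-m}$, and $\bar\eta\ge0.001/m$, a contradiction.

Thus $\|g\|\le S/2$. Gaussian integration by parts and (2.3) give

$$\mathbb E\big[\operatorname{clip}(g^T\xi)\,e^T\xi\big]=e^Tg\ \mathbb P(|g^T\xi|<S)\ge0.94 .$$

Clipping is 1-Lipschitz, so

$$A(e^{-m})\le-0.94\,\theta+C(S+n\Lambda)e^{-m/2}\le-0.09.$$

Substituting in (2.6) completes the proof. ∎

A *round* is an execution of step 2 of the probe together with the steps that follow it. Let $W^+$ be the greatest worth among the current pair and the trial pairs of the round. The *gain* is $\rho=(W^+-W)/\sigma^2\ge0$.

**Lemma 2.7.** *Given the current pair, either $\mathbb E\min(\rho,B)\ge0.01$, or the round returns a cut with probability at least $m^{-42}/2$.*

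*Proof.* **Case 1: $\bar\eta>\eta_0$.** With probability at least $\eta_0/(2m)$, step 3 is executed with $|\phi_t(\xi)|>S$ and $\|\xi\|^2\le m$. The trial pair then has slope $\sigma\lambda$ with $\lambda\ge S/\sqrt m$.

By (2.2) and (2.3), its worth is at least $\sigma^2(\delta\lambda^2-\lambda\sqrt m-\delta)$. Hence $\rho\ge m^{22}$ on this event, and $\mathbb E\min(\rho,B)\ge m/2$.

**Case 2: $\bar\eta\le\eta_0$ and $\operatorname{tr}H\ge0.03$.** If step 4 is executed and (2.4) holds, it returns a cut.

**Case 3: $\bar\eta\le\eta_0$ and $\operatorname{tr}H<0.03$.** Consider first the pair $z+\sigma(\xi^\perp+ae)$, $z+\sigma(\xi^\perp+be)$, with $a,b$ independent *standard* Gaussians. Let $\omega$ be the positive part of its worth, divided by $\sigma^2$. Put

$$h(a)=\bar\phi_1(\xi^\perp+ae),\quad r=|a-b|,\quad\lambda=\frac{|h(a)-h(b)|}r,\quad\mu=\min\{h(a),h(b)\}.$$

By Lemma 2.6 and symmetry, the variable

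$$X=\tfrac12\big(h(a)+h(b)\big)-\tfrac\theta2\big(h(a)-h(b)\big)(a-b)$$

has mean at most $-0.05$. It also satisfies $X\ge\mu+\frac12\lambda r(1-\theta r)$.

We claim that

$$\omega\ge\delta x^2-xr-\mu-\delta\qquad\text{for }0\le x\le\lambda.\tag{2.7}$$

If $\mu=S$, then $\lambda=0$ and this is trivial. Otherwise, the smaller value of $F$ on the pair is at most $\sigma^2(\mu+\delta)$. The definition of worth then gives the inequality at $x=0$, and at $x$ equal to the unclipped slope of $G$, which is at least $\lambda$. Convexity in $x$ proves (2.7).

If $\theta r\le1$, then $X\ge\mu\ge-\min(\omega+\delta,S)$.

If $\theta r>1$, then (2.7) with $x=\lambda$ gives

$$X\ge\delta\lambda^2-\theta\lambda r^2-\omega-\delta\ge-\omega-\delta-\frac{\theta^2r^4}{4\delta}.$$

Since $\lambda r\le2S$, we also have $X\ge-2\theta rS\ge-B-\theta^2r^2$ in this case.

Together these bounds yield

$$X\ge-\min(\omega,B)-\delta-2.5\,r^4\,\mathbf 1_{r>10}.$$

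As $a-b\sim N(0,2)$, the last term has mean below $10^{-3}$ in absolute value. Hence $\mathbb E\min(\omega,B)\ge0.048$.

Finally, $z=u+\sigma oe$ with $0\le o\le\delta$. The $N(o,1)$ density is at most $\sqrt2\exp(o^2/2)$ times the $N(0,2)$ density. So the law of the pair in step 2 dominates one third of the law just considered. By (2.2),

$$\mathbb E\min(\rho,B)\ge0.016-2\delta\ge0.01.\qquad∎$$

**Lemma 2.8.** *Under (2.1), the probe stops almost surely. A returned point satisfies $F(u)\le-\delta/8$. The number $T$ of evaluations satisfies*

$$\mathbb ET\le C\,\mathbb E[-F(u);\ \text{a point is returned}]+Cm^{42}\,\mathbb P(\text{a cut is returned}).$$

*An unsound cut is returned with probability at most $e^{-m}\,\mathbb ET$.*

*Proof.* A returned point has $F(u)=-W/2\le-\delta/8$.

Let $\Phi(W)=B\log(1+W/B)\le W$. By (2.2), $B+W\le9B\sigma^2$. Therefore

$$\Phi(W^+)-\Phi(W)\ge B\log\Big(1+\frac\rho{9B}\Big)\ge\frac{\min(\rho,B)}{10}.$$

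Every round starts with $W\le\Lambda$. So the sum of $\min(\rho,B)$ over all rounds is always at most $10\Phi(\Lambda)+B\le m^{25}$. If a point is returned, it is also at most $-20F(u)$.

The expected number of rounds satisfying the first alternative of Lemma 2.7 is at most 100 times the expectation of this sum. The expected number of other rounds is at most $2m^{42}\,\mathbb P(\text{a cut is returned})$. In particular, the probe stops almost surely.

Each round has conditional expected cost at most 6. The initial pair and a cut from step 1 are absorbed in the stated bound, which follows.

It remains to check soundness. For a cut from step 1 we have $F(z)+\Lambda<\delta\sigma^2$. Minimizing the quadratic upper bound on $F$ along $v$, and using $F\ge-\Lambda$, gives

$$(v^T\nabla F(z))^2\le2L(v)\,(F(z)+\Lambda)\le2\delta\sigma^2L(v).$$

By (2.3) the cut is sound.

For a cut from step 4, (2.4) implies $\bar\eta\le3\eta_0$, and then Lemma 2.5 implies soundness. Each execution of step 4 violates (2.4) with probability at most $e^{-m}$, and there are at most $T$ executions. ∎

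### 2.2. Complexity with linear models

**Theorem 2.9.** *Under Assumption 2.1, Algorithm 2.4 stops almost surely, and its expected number of evaluations is at most*

$$C\,\frac{f(x_0)-\inf f}{\epsilon^2}+Cm^{57}\log(2N).$$

*With probability at least $1-\nu$, every 1-admissible $K\in\mathcal K$ has $\alpha_K(x)\le\epsilon$ at some iterate $x$.*

*Proof.* The weights in step 2 exist, since the objective tends to infinity when any weight tends to zero. The optimality conditions give

$$w_K\|v_K\|^2\le2n,\qquad\text{with equality if }w_K<1 .$$

Also $\sum_Kw_K\|v_K\|^2\le n|\mathcal A|$. So at least half of the weights equal one, and $\nabla f(x)^TY\nabla f(x)\ge\epsilon^2/2$.

We have

$$\nabla F(0)=\frac2\epsilon Y^{1/2}\nabla f(x),\qquad\nabla^2F=\frac\delta4Y^{1/2}\,\nabla^2f\,Y^{1/2},\qquad\|Y\|\le2\kappa^2 .$$

Since $f(x)\le f(x_0)$, (2.1) holds. If $K$ is 1-admissible, then $L(v_K)\le\delta/4$, so a sound cut never removes $K$.

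Next let $Q$ be a sound cut, and let $y_1,\dots,y_n$ be the columns of $Y^{-1/2}$. The definition of $Y$ gives

$$\delta\le\operatorname{tr}Q=\frac1{n\kappa^2}\sum_iy_i^TQy_i+\frac1{|\mathcal A|}\sum_Kw_K\,v_K^TQv_K .$$

The first term is at most $\delta/4$, because $L(y_i)\le\delta\kappa^2/4$. The retained shapes contribute at most $\delta/4$ in total. Each removed shape contributes at most $2nm^{14}/|\mathcal A|$.

The fraction removed is therefore at least $\delta/(4nm^{14})\ge m^{-15}$. Thus a sound cut never causes failure.

Sound or not, there are at most $2+m^{15}\log N$ cuts. The quantities $-F(u)$ over all returned points sum to at most $D/\tau$, and each is at least $\delta/8$. Summing Lemma 2.8 over the probes gives termination and the stated expected cost.

The probability of any unsound cut is at most $Ce^{-m}(\Lambda+m^{57}\log2N)\le\nu$. If there is none, every admissible shape leaves $\mathcal A$ in step 1. ∎

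For $n\ge7$ the leading term is optimal up to its constant, even when $\mathcal K$ contains only the ball; see Theorem 3.1 below.

**Corollary 2.10.** *Let Assumption 2.1 hold, let $p\ge1$, and put*

$$J=\log\big(2+np\kappa+\nu^{-1}+(f(x_0)-f_{\rm low})/\epsilon^2\big).$$

*There is a method with expected cost at most $CD/\epsilon^2+Cp(nJ)^{60}$ that has the following property with probability at least $1-\nu$. Every 1-admissible shape of the form $K=\{s:\|U_is\|\le1,\ i=1,\dots,p\}$, with arbitrary $n\times n$ matrices $U_i$, has $\alpha_K\le\epsilon$ at some iterate.*

*Proof.* Since $K\supseteq\kappa^{-1}\mathbb B$, we have $\|U_i\|\le\kappa$. Round the entries of $2U_i$ to multiples of $1/(n\kappa)$. This changes each matrix by at most $1/(2\kappa)$ in norm.

As $\|s\|_K\ge\|s\|/\kappa$, the rounded matrices define a set $K'$ with $K/3\subseteq K'\subseteq K$. Hence $K'$ is 1-admissible and $\alpha_K\le3\alpha_{K'}$.

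There are at most $(Cn\kappa^2)^{pn^2}$ such sets. Apply Theorem 2.9 to them, with $3\kappa$ and $\epsilon/3$. ∎

Suppose $f=\sum_{i=1}^p f_i$, where $f_i$ has range space $R_i$ and $\|\nabla^2f_i\|\le L_i$. Then a shape (1.1) is 1-admissible whenever $\sum L_i\Delta_i^2\le1$. So the corollary competes with every such decomposition and choice of radii, without being given a decomposition or evaluating an element separately.

## 3. A Lower Bound for Quadratic Models

An evaluation may now return all derivatives of $f$ at a point. We use the following result [15, Corollary 8, with $d=7$ and $\beta=1$].

**Theorem 3.1** (Zhou, Liu and Suzuki). *There is an absolute $c_0>0$ with the following property whenever $\Gamma/\epsilon^2$ is large enough. Consider a randomized method that makes fewer than $c_0\Gamma/\epsilon^2$ value-and-gradient queries. There is a function $\psi:\mathbb R^7\to\mathbb R$, with 1-Lipschitz gradient and $\psi(0)-\inf\psi\le\Gamma$, on which its output has $\|\nabla\psi\|>\epsilon$ with probability above $1/2$.*

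We embed a smoothed $\psi$ in a larger problem, so that its third derivatives nearly cancel along a hidden subspace. At the cost of one query, we may assume $\psi(0)=0$.

### 3.1. The construction

Let $\ell$ be a large integer. Let $\zeta$ be a fixed smooth radial cutoff with values in $[0,1]$, equal to one for $\|x\|\le1$ and to zero for $\|x\|\ge2$. We use it in every dimension; its derivative bounds do not depend on the dimension.

**Smoothing.** Take a smooth $\beta\ge0$, compactly supported in $(-1,1)^7$, whose integer translates sum to one. For $r>0$ put

$$\psi_r(u)=\sum_{k\in\mathbb Z^7}\beta(u/r-k)\big[\psi(rk)+\nabla\psi(rk)^T(u-rk)\big].$$

Near any point, each contributing bracket differs from the tangent plane of $\psi$ at that point by $O(r^2)$ in value and $O(r)$ in gradient. Hence

$$|\psi_r-\psi|\le Cr^2,\qquad\|\nabla\psi_r-\nabla\psi\|\le Cr,\qquad\|\nabla^i\psi_r\|\le Cr^{2-i}\quad(2\le i\le8).$$

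Also $\psi_r(0)=0$, and $2^7$ queries to $\psi$ determine all derivatives of $\psi_r$ at a point. The difference $b=\psi_1-\psi_\ell$ satisfies

$$|b|\le C\ell^2,\qquad\|\nabla b\|\le C\ell,\qquad\|\nabla^ib\|\le C\quad(2\le i\le8).\tag{3.1}$$

**The public function.** Take $M$ groups of $\ell^{10}$ *sites*, where $M$ is a power of $\ell$ fixed below. Site $j$ carries a variable $y_j\in\mathbb R^7$. With $\lambda=\ell^{-3}$, define

$$h(y_j)=\zeta(y_j/\lambda)\,y_j^{\otimes3},\qquad\Theta(y)=\frac1{36M}\sum_jh(y_j),\qquad\chi(y)=\zeta\Big(\frac y{\ell\sqrt M}\Big),$$

$$P(u,y)=b(u)+\nabla^3b(u)[\Theta(y)],\qquad f_*(u,y)=\psi_\ell(u)+\|y\|^2+\chi(y)P(u,y).$$

Note that

$$\|h(y_j)\|\le2\lambda\|y_j\|^2,\qquad\|\nabla^ih\|\le C\lambda^{3-i}\quad(0\le i\le5).\tag{3.2}$$

**The hidden pattern.** In each group, independently, choose an ordered triple of distinct sites uniformly at random. Give them the values $v_j=1,1,-2$, and set $v_j=0$ at the other sites. Then

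$$\mathbb Ev_j=0,\qquad\sum_jv_j^2=6M,\qquad\sum_jv_j^3=-6M .$$

For $d\in\mathbb R^7$ write $vd=(v_jd)_j$. The hidden subspace consists of the vectors $(d,vd)$. Introduce the coordinates

$$a=\frac1{6M}\sum_jv_jy_j,\qquad\bar u=u-a,\qquad\bar y=y-va .$$

Then $\|y\|^2=\|\bar y\|^2+6M\|a\|^2$. A move by $(d,vd)$ adds $d$ to $a$ and fixes $(\bar u,\bar y)$.

Let $\Psi(d)=P(\bar u+d,\bar y+vd)$, so that $\Psi(a)=P(u,y)$. Let $\Psi_2$ be the quadratic Taylor polynomial of $\Psi$ at zero. Define

$$E=\frac\ell M\sum_{j:\,v_j\ne0}\big(1-\zeta(4\bar y_j/\lambda)\big),$$

$$P_v=\Psi_2(a)+\zeta(E)\,\zeta(8a/\lambda)\,\big(\Psi(a)-\Psi_2(a)\big),\qquad f_v=\psi_\ell(u)+\|y\|^2+\chi P_v .$$

**Lemma 3.2.** *We have $f_v(0)=0$ and $f_v\ge-\Gamma-C\ell^2$. For $\|d\|\le1$, the third derivative of $f_v$ along $(d,vd)$ is everywhere at most $C/\ell$ in absolute value.*

*Proof.* The value at zero is $\psi_1(0)=0$.

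Fix $(\bar u,\bar y)$ and regard everything as a function of $a$. On the support of $\chi$ we have $\|\bar y\|\le2\ell\sqrt M$ and $\|a\|\le\ell$. We may assume these bounds when estimating $\chi P_v$.

For $\|a\|\le\lambda/4$, (3.2) gives $\|\Theta\|\le C\lambda\ell^2=C/\ell$. Only $3M$ sites move with $a$, so the $i$th derivative of $\Theta$ in $a$ is $O(\lambda^{3-i})$ for $i=1,2,3$. With (3.1) we get

$$\|\nabla^i\Psi(0)\|\le C\ell^{2-i}\qquad(i=0,1,2).$$

Suppose $\zeta(E)\ne0$. Then all but at most $2M/\ell$ of the moving sites have $\|\bar y_j\|<\lambda/2$. At those sites $h(\bar y_j+v_ja)$ is exactly cubic for $\|a\|\le\lambda/4$. So the third derivative of $\Theta$ in the direction $d$ is

$$\frac6{36M}\sum_jv_j^3\,d^{\otimes3}+O(1/\ell)=-d^{\otimes3}+O(1/\ell).$$

In Leibniz's formula for $\nabla^3\Psi[d,d,d]$, this cancels the term $\nabla^3b[d,d,d]$ up to $O(1/\ell)$. The remaining terms contain $\Theta$ or its first two derivatives, and are $O(1/\ell)$.

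Thus $\|\nabla^3\Psi\|\le C/\ell$ for $\|a\|\le\lambda/4$. On that ball, the $i$th derivative of $\Psi-\Psi_2$ is $O(\lambda^{3-i}/\ell)$ for $i\le3$. Multiplication by $\zeta(8a/\lambda)$ preserves these bounds.

Whether or not $\zeta(E)$ vanishes, the $i$th derivative of $P_v$ is therefore $O(\ell^{2-i})$ for $\|a\|\le\ell$ and $0\le i\le3$. The $i$th derivative of $\chi$ is $O(\ell^{-i})$. So $\chi P_v=O(\ell^2)$, and its third derivative is $O(1/\ell)$.

The third derivative of $\psi_\ell$ is also $O(1/\ell)$, and that of $\|y\|^2$ is zero. The lower bound follows from $\psi_\ell\ge-\Gamma-C\ell^2$. ∎

**Lemma 3.3.** *There is an absolute integer $k\ge10$ such that, for $M=\ell^{3k+6}$ and large $\ell$:*

*(a) the third derivative of $f_v$ along $(d,vd+e)$ is at most $C_1/\ell$ in absolute value whenever $\|d\|\le1$ and $\|e\|\le2\ell$, where $C_1$ is absolute;*

*(b) $\|\nabla_y(\chi P)\|\le1$ everywhere.*

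*Proof.* We use the norm

$$\|(u,y)\|_\star=\|u\|+\Big(\frac1M\sum_j\|y_j\|^2\Big)^{1/2}+\Big(\frac1M\sum_j\|y_j\|^3\Big)^{1/3}.$$

The linear maps giving $a$ and $(\bar u,\bar y)$ are bounded in it by absolute constants.

The functions $\chi P$ and $\chi P_v$ are formed by a fixed number of sums, products and compositions. The ingredients are these linear maps, the cutoffs, the derivatives of $b$ up to order five, and the averages

$$\Theta,\qquad E,\qquad\frac1M\sum_jv_j^i\,\nabla^ih(\bar y_j)\quad(i=1,2).$$

Each average has the form $M^{-1}\sum_jA_j$, where $A_j$ depends only on $y_j$ or only on $\bar y_j$. The derivatives of $A_j$ of orders zero to three are $O(\ell^{10})$. Apart from at most $3M$ indices, $A_j(0)=0$ and $\nabla A_j(0)=0$.

By Hölder's inequality, on the set $\|y\|\le2\ell\sqrt M$ each average and its first three derivatives are $O(\ell^{12})$ in the norm $\|\cdot\|_\star$. Hence the first three derivatives of $\chi P$ and $\chi P_v$ are $O(\ell^k)$ in this norm, for an absolute $k\ge10$ and uniformly in $M$.

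Now $\|(d,vd)\|_\star\le C$, while

$$\|(0,e)\|_\star\le2M^{-1/3}\|e\|=2\ell^{-k-2}\|e\| .$$

This gives (b). It also shows that every term containing $e$ in the expansion of the third derivative is $O(1/\ell)$. The term without $e$ is covered by Lemma 3.2, and (a) follows. ∎

### 3.2. The pattern stays hidden

**Lemma 3.4.** *Fix $\psi$ and $(u,y)$, and let $g=\nabla_yf_*(u,y)$. For large $\ell$, the following both hold except with probability $Ce^{-\ell^2/C}$ over $v$:*

*(a) $f_v=f_*$ in a neighborhood of $(u,y)$;*

*(b) $\|\sum_jv_jg_j\|\le\frac\ell2\|g\|$.*

*Proof.* The groups contribute independent terms of mean zero to $\sum_jv_jg_j$. Each is bounded by $\sqrt6$ times the norm of $g$ on that group. Hoeffding's inequality in each of the seven coordinates gives (b).

For (a) we may assume $\|y\|\le2\ell\sqrt M$, since otherwise $\chi$ vanishes nearby. The same inequality, applied to $y$, gives

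$$\|a\|\le\ell^2/\sqrt M<\lambda/16$$

with the required probability.

Call a site *loud* if $\|y_j\|>\lambda/16$. There are at most $CM\ell^8$ loud sites, so the expected number with $v_j\ne0$ is at most $CM/\ell^2$. By Hoeffding's inequality over the groups, fewer than $M/\ell$ are chosen, except with probability $\exp(-M/(18\ell^2))$.

Every site that is not loud has $\|\bar y_j\|<\lambda/4$ and contributes nothing to $E$. Thus $E<1$ and $\|8a/\lambda\|<1$. Both cutoffs equal one near the point, and $P_v=P$ there. ∎

**Theorem 3.5.** *There is an absolute $c>0$ such that the following holds for infinitely many $n$. There are subspaces $R_1,\dots,R_p$ of $\mathbb R^n$, with $p\le n$, and a family $\mathcal K$ of at most $e^n$ shapes of the form (1.1) on these subspaces, with $\kappa=n^2$, having this property.*

*Let $\epsilon,D>0$ satisfy*

$$n\le D\epsilon^{-3/2}\le\exp(n^c).$$

*For every randomized method there are a $C^\infty$ function $f$, with $f(0)=0$ and $f\ge-D$, and a 2-admissible $K\in\mathcal K$, such that with probability at least $1/3$ each of the first $n^cD\epsilon^{-3/2}$ points evaluated has $\alpha_K>\epsilon$.*

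*Proof.* Use the variables $(u,y,e)$, where $e$ has the same size as $y$, and let

$$f(u,y,e)=f_v(u,y+e).$$

The dimension is $n=7+14M\ell^{10}$, a fixed polynomial in $\ell$. Put

$$K_v=\{(u,y,e):\ \|u\|\le1,\ \|e\|\le\ell,\ \|y_j-v_ju\|\le1/n\ \text{for all }j\}.$$

This has the form (1.1) for subspaces that do not depend on $v$. Take the $u$-space, the $e$-space, and the row spaces of the maps $y_j-tu$ for every site $j$ and every $t\in\{0,1,-2\}$. The constraints with $t\ne v_j$ are made redundant by giving them radius 4.

By Lemma 3.3(a), the set $K=(\ell/C_1)^{1/3}K_v$ is 2-admissible. For large $\ell$ it is a shape with $\kappa=n^2$. Let $\mathcal K$ consist of these sets; there are at most $\ell^{30M}\le e^n$ of them.

Replacing $f$ by $r^3f(\cdot/r)$ preserves 2-admissibility and the ratio $D\epsilon^{-3/2}$. So we may take $\epsilon=(\ell/C_1)^{1/3}$, and then $\alpha_K\le\epsilon$ means $\alpha_{K_v}\le1$.

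Let $\Gamma=D/2$. For small $c$ and large $\ell$ we have $n/2\le\Gamma\le e^\ell$. Lemma 3.2 then gives $f\ge-D$.

Suppose both conclusions of Lemma 3.4 hold at $(u,y+e)$. Then

$$\alpha_{K_v}\ge\Big\|\nabla_uf_*+\sum_jv_jg_j\Big\|+\ell\|g\|\ge\|\nabla_uf_*\|+\frac\ell2\|g\|.$$

If $\alpha_{K_v}\le1$, then $\|g\|\le1$, and Lemma 3.3(b) gives $\|y+e\|\le1$. There $\chi=1$, so

$$\nabla_uf_*=\nabla\psi_1+\nabla^4b[\Theta]=\nabla\psi(u)+O(1).$$

Thus, for an absolute constant $C_2$,

$$\alpha_{K_v}\le1\quad\Longrightarrow\quad\|\nabla\psi(u)\|\le C_2 .\tag{3.3}$$

Now run the given method for $T$ evaluations on $f_*(u,y+e)$, which does not involve $v$. Output the queried $u$ with the smallest $\|\nabla\psi(u)\|$. This uses at most $CT$ queries to $\psi$.

Take $T=\lfloor c_1\Gamma\rfloor$ with a small absolute $c_1>0$. By Theorem 3.1 there is a $\psi$ for which, with probability above $1/2$, every queried $u$ has $\|\nabla\psi(u)\|>C_2$.

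Draw $v$ independently of this run. Lemma 3.4 holds at all $T$ points except with probability $Ce^{\ell}e^{-\ell^2/C}<1/6$. When it does, the run on $f$ is identical to the run on $f_*$.

By (3.3) and averaging, for some fixed $v$ all $T$ points have $\alpha_K>\epsilon$ with probability at least $1/3$. Finally,

$$T\ge\frac{\sqrt\ell}{C}\,D\epsilon^{-3/2}\ge n^cD\epsilon^{-3/2}$$

for small $c$ and large $\ell$. ∎

Three comments on the theorem are useful.

1. Taking $D\epsilon^{-3/2}$ superpolynomial in $n$ rules out an analogue of Theorem 2.9 for quadratic models. This remains so if a factor $n^{o(1)}$ is allowed in the leading term.
2. Some upper limit on $D\epsilon^{-3/2}$ is necessary, since using each shape until it fails costs $O(D\epsilon^{-3/2}+N)$.
3. The theorem concerns the points that a method visits, as does Theorem 2.9. It does not exclude proposing a different unevaluated point for each shape. Also, the method sees only the total objective. We do not claim that the hard function is a sum of separately accessible elements on the $R_i$.

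## 4. Conclusions

For linear models, a method can compete with exponentially many trust regions at a constant factor and a polynomial additive cost in evaluations. Neither convexity nor element information is needed. For quadratic models no such guarantee exists, even when only the radii are unknown.

The proofs show where the two cases differ. Averaging second derivatives over the candidate steps gives a Laplacian, which Gaussian sampling can test. Third derivatives along the candidates can instead be cancelled by a term that stays uniformly small on the relevant region. This rests on the first inequality in (3.2), which has no counterpart for a quadratic term.

The constants and the exponent in Theorem 2.9 are far too large for practice, and the algorithm handles each candidate explicitly. We have not found a version with polynomial arithmetic cost for all regions (1.1), nor the best exponent $c$ in Theorem 3.5.
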